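# Particle Markov chain Monte Carlo methods and long memory: an exact criterion for linear Gaussian models

Claude

*Autonomous unpublished manuscript*

**Summary.** Particle Markov chain Monte Carlo algorithms are run with a number $N$ of particles proportional to the number $T$ of observations, and the success of this rule is attributed to forgetting. We ask which forms of memory the rule can tolerate. We answer the question for Gaussian moving average signals, started at rest and observed in Gaussian white noise, when the data come from the model and the bootstrap filter with multinomial resampling is used. The key is an exact formula, for all $N$ and $T$, for the relative variance of the likelihood estimate averaged over the data. One constant $\lambda\in[1,\infty]$ decides the matter. If it is finite, the log-likelihood error is asymptotically normal with variance $(\lambda-1)T/N$. If it is infinite, the acceptance rate of the particle independent Metropolis–Hastings sampler tends to 0 when $N\propto T$. For scalar minimum phase signals we express $\lambda$ through the spectral density. Fractional memory of every order is harmless. In contrast, a positive, non-constant step spectral density has autocovariances of order $1/k$, yet it needs $T^{1+\beta}$ particles to control the averaged variance, for an explicit $\beta>0$.

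*Keywords*: Long memory; Particle Markov chain Monte Carlo methods; Sequential Monte Carlo methods; Strong Szegő theorem; Toeplitz determinants

## 1. Introduction

Particle Markov chain Monte Carlo (PMCMC) algorithms (Andrieu *et al.*, 2010) are valid for any number of particles. They are useful because, in favourable cases, that number need only grow linearly with the length of the series. Andrieu *et al.* (2010) formulated their algorithms for weights that may depend on the whole past of a particle, and they traced linear scaling to a forgetting property. In the discussion of that paper, Creal and Koopman asked about random-walk components, and Cappé asked whether the acceptance rate could be predicted from $N$ and $T$.

Behind these remarks lies a question that does not appear to have been posed: *which forms of memory are compatible with linear scaling?* One would expect long memory to be damaging. Resampling destroys the diversity of early states, and in a long memory model these states continue to influence every weight.

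We show that this expectation is wrong. We consider linear Gaussian models with arbitrary memory, data drawn from the model, and the bootstrap filter with multinomial resampling. For time invariant models started at rest we give a necessary and sufficient condition for linear scaling, together with the limiting acceptance rate. Summability of the autocovariances is neither necessary nor sufficient. These models can also be treated by linear algebra, so their role here is that of an exactly solvable case. The argument for necessity applies to general non-linear models as well.

Section 2 describes the setting and Section 3 illustrates the results. They are stated formally in Section 4, and Section 5 relates them to earlier work. Appendix A lists the classical results that we use and Appendix B contains the proofs.

## 2. Inference in models with memory

### 2.1. Models

A latent sequence $X_{1:T}$ has an arbitrary law. Given $X_{1:T}$, the observations $Y_n$ are independent, with positive densities $g_n(y_n|x_{1:n})$. We write $p$ for all densities under this model. Our main example is

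$$Y_n=\sum_{k=1}^n\Psi_{nk}X_k+U_n, \tag{1}$$

where the $X_k$ and $U_n$ are independent standard Gaussian vectors and the $\Psi_{nk}$ are fixed matrices. We call the sum the *signal*. After centring and rescaling, every linear Gaussian state space model with non-singular observation noise has this form, with the $X_k$ as state innovations.

### 2.2. The particle filter and two PMCMC updates

At time $n$ the bootstrap filter draws paths $\xi_n^1,\dots,\xi_n^N$ independently from a distribution $\mu_n$. Here $\mu_1$ is the law of $X_1$ and

$$\mu_{n+1}(\mathrm dx_{1:n+1})=\sum_{k=1}^NW_n^k\,\delta_{\xi_n^k}(\mathrm dx_{1:n})\,p(\mathrm dx_{n+1}|x_{1:n}),\qquad W_n^k\propto g_n(Y_n|\xi_n^k).$$

The likelihood estimate and its ratio to the true value are

$$\hat p(Y_{1:n})=\prod_{m=1}^n\frac1N\sum_{k=1}^Ng_m(Y_m|\xi_m^k),\qquad \bar Z=\frac{\hat p(Y_{1:T})}{p(Y_{1:T})}.$$

Throughout, $Y=Y_{1:T}$ is drawn from the model, and $\mathbb P$ and $\mathbb E$ refer to the data and the particles together. As $\mathbb E(\bar Z|Y)=1$, the variance $\mathbb V(\bar Z)$ is the relative variance of the estimate averaged over the data.

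We follow two measures of performance, both at stationarity.

(a) The acceptance rate of the particle independent Metropolis–Hastings (PIMH) sampler is $\mathrm{acc}(Y)=\mathbb E(\bar Z\wedge\bar Z'|Y)$, where $\bar Z'$ comes from an independent run on the same data.

(b) The particle Gibbs sampler runs a conditional sequential Monte Carlo update and then draws a new path. We write $\mathrm{ref}(Y)$ for the probability that the new and old paths have no ancestor in common, so that the whole path is refreshed.

### 2.3. Bounded weights do not settle the question

The linear bounds in theorem 1 of Andrieu *et al.* (2010) are stated for bounded path-dependent weights and proposals, but they require a further restriction on memory. To see this, take uniform proposals on $\{0,1\}$ and $T=3m$. Use the weight $2^{x_1}$ at times $n\leqslant m$ and $2^{-x_1}$ afterwards. The target gives probability $1/(1+2^{-m})$ to $x_1=0$.

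During the first $m$ resampling steps, a proportion $u\leqslant2/3$ of particles with $x_1=0$ is followed by a binomial proportion with mean $u/(2-u)\leqslant3u/4$. By Hoeffding's inequality, some such particle survives with probability at most $N(3/4)^m+me^{-N/18}$. The total variation error of the sampled path therefore tends to 1, even with $N=T^2$.

## 3. Applications

The statements in this section follow from Section 4. All concern scalar models (1) with $\Psi_{nk}=\psi_{n-k}$. We put $\psi(z)=\sum_k\psi_kz^k$ and call $f(\omega)=|\psi(e^{i\omega})|^2$ the spectral density. When $f$ is specified, $\psi$ is its minimum phase factor.

### 3.1. Autoregressions and random walks

Let $\psi_k=q^{1/2}\phi^k$ with $q>0$. The prediction variances $v_m=\mathbb V(Y_m|Y_{1:m-1})$ satisfy $v_1=1+q$ and $v_{m+1}=1+q+\phi^2-\phi^2/v_m$. Their limit $v$ is the larger root of $v^2-(1+q+\phi^2)v+\phi^2=0$. Solving the linear recursion for $v_1\cdots v_m$ gives the constant of theorem 3:

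$$\lambda=\frac{v^2-\phi^2}{v-\phi^2}.$$

For a random walk, $\lambda-1=v=1+q/2+(q+q^2/4)^{1/2}$. If $T/N\to\alpha$, the PIMH acceptance rate thus converges to $2\Phi\{-(\alpha v/2)^{1/2}\}$, where $\Phi$ is the standard normal distribution function.

### 3.2. Fractional memory

For $\psi(z)=q^{1/2}(1-z)^{-d}$, the constant $\lambda$ is finite for every real $d$ and every $q>0$. This includes $0<d<1/2$, for which the limiting autocovariances decay like $k^{2d-1}$, and all the non-stationary cases $d\geqslant1/2$. Seasonal and cyclical poles are equally harmless.

### 3.3. Weaker dependence for which linear scaling fails

Let $f=F>1$ on a band $|\omega|<\omega_0<\pi$, and $f=1/F$ elsewhere. The autocovariances are $O(1/k)$. Nevertheless $\mathbb V(\bar Z)$ remains bounded only if $N$ is at least of order $T^{1+\beta}$, where $\beta=(\log F)^2/(2\pi^2)$. For $F=100$ this exceeds $T^2$. With $N\propto T$, both $\mathrm{acc}(Y)$ and $\mathrm{ref}(Y)$ tend to 0.

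They also tend to 0 when $N\propto T$ and $f(\omega)=3+2\sum_{j\geqslant1}2^{-j}\cos(4^j\omega)$. This density lies between 1 and 5, and its autocovariances are absolutely summable.

## 4. A criterion for linear scaling

### 4.1. An exact variance formula

*Assumption 1.* The model is given by equation (1).

For $1\leqslant s\leqslant t\leqslant T$, define

$$K(s,t)=\frac{\det\operatorname{cov}(Y_{s:t}|Y_{1:s-1})}{\det\operatorname{cov}(Y_{s:t}|X_{1:s})}=\exp\{2I(X_{1:s};Y_{s:t}|Y_{1:s-1})\},$$

where $I$ denotes mutual information. Thus $1\leqslant K(s,t)\leqslant K(s,T)$. Put $\Lambda_T=\sum_{n=1}^T\{K(n,T)-1\}$.

*Theorem 1.* Suppose that assumption 1 holds. Mark each of the times $1,\dots,T$ independently with probability $1/N$. Let $t_1<\dots<t_k$ be the marked times, put $t_{k+1}=T+1$, and let $\mathbf E$ denote expectation over the marks. Then, for all $N,T\geqslant1$,

$$\mathbb E(\bar Z^2)=\mathbf E\Big\{\prod_{j=1}^kK(t_j,t_{j+1}-1)\Big\}. \tag{2}$$

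This quantity is non-increasing in $N$, and

$$\frac{\Lambda_T}{e\max(N,T)}\leqslant\mathbb V(\bar Z)\leqslant e^{\Lambda_T/N}-1,\qquad \mathbb E\{\mathrm{acc}(Y)\}\geqslant\tfrac12e^{-\Lambda_T/N}. \tag{3}$$

The expansion over marked times is due to Cérou *et al.* (2011). The new point is that, after averaging over the data, every term factorizes exactly. No Markov or stability property is involved.

### 4.2. An obstruction that holds for all models

Define

$$h_n(x_{1:n})=\frac{p(Y_{n:T}|x_{1:n})}{p(Y_{n:T}|Y_{1:n-1})},\qquad L_n=h_n(X_{1:n}),$$

where $(X,Y)$ follows the model. The variable $L_n$ measures how much the remaining observations reveal about the path so far.

*Theorem 2.* Consider any sequence of models as in Section 2.1, with $T\to\infty$. Suppose that there are numbers $k_T\to\infty$ such that $Tk_T/N\to\infty$ and

$$\max_{T/3\leqslant n\leqslant2T/3}\Pr(L_n<k_T)\to0 .$$

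Then $\bar Z$, $\mathrm{acc}(Y)$ and $\mathrm{ref}(Y)$ tend to 0 in probability.

### 4.3. The dichotomy

*Assumption 2.* We have $\Psi_{nk}=\psi_{n-k}$ for a fixed sequence of matrices $\psi_0,\psi_1,\dots$.

No decay of $\psi_k$ is required. Let $v_m=\det\operatorname{cov}(Y_m|Y_{1:m-1})$. Conditioning on $X_1$ restarts the model, so $v_m=\det\operatorname{cov}(Y_{m+1}|Y_{1:m},X_1)\leqslant v_{m+1}$. We may therefore define, with infinite values allowed,

$$v=\lim_{m\to\infty}v_m,\qquad\kappa=\sum_{m\geqslant1}\log(v/v_m),\qquad\lambda=ve^{\kappa}.$$

*Theorem 3.* Suppose that assumptions 1 and 2 hold, and that $T\to\infty$ with $T/N\to\alpha\in(0,\infty)$.

(a) Let $\lambda<\infty$ and $\sigma^2=\alpha(\lambda-1)$. Then the conditional law of $\log\bar Z$ given $Y$ converges weakly, in probability, to $\mathcal N(-\sigma^2/2,\sigma^2)$. Moreover $\mathbb E(\bar Z^2)\to e^{\sigma^2}$, $\liminf\mathbb E\{\mathrm{ref}(Y)\}>0$, and

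$$\mathrm{acc}(Y)\to2\Phi(-\sigma/\sqrt2)\quad\text{in probability}.$$

(b) Let $\lambda=\infty$. Then $\bar Z$, $\mathrm{acc}(Y)$ and $\mathrm{ref}(Y)$ tend to 0 in probability.

Linear scaling therefore works precisely when the one-step prediction variances approach a finite limit at a summable rate.

### 4.4. The criterion in terms of the spectrum

*Assumption 3.* Assumptions 1 and 2 hold with scalar variables. There is an even function $f\geqslant0$ on the circle, with $\log f$ integrable, such that

$$\psi(z)=\sum_{k\geqslant0}\psi_kz^k=\exp\Big\{\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\log f(\omega)\,\mathrm d\omega\Big\},\qquad|z|<1 .$$

This says that $\psi$ is the outer, or minimum phase, function with $|\psi|^2=f$ on the circle. The function $f$ need not be integrable. Let $S=f/(1+f)$ be the gain of the Wiener smoother, and write

$$\langle u,w\rangle=\frac1{8\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\frac{\{u(\omega)-u(\omega')\}\{w(\omega)-w(\omega')\}}{|e^{i\omega}-e^{i\omega'}|^2}\,\mathrm d\omega\,\mathrm d\omega' .$$

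Whenever we use this notation the integrand is non-negative.

*Theorem 4.* Under assumption 3,

$$\log v=\frac1{2\pi}\int_{-\pi}^\pi\log\{1+f(\omega)\}\,\mathrm d\omega,\qquad\kappa=\langle\log(1+f),\log S\rangle, \tag{4}$$

where both sides of the second identity may be infinite.

Equation (4) explains why long memory is harmless. At a pole of $f$ the function $\log(1+f)$ is singular, but $\log S$ tends to 0. At a zero the roles are reversed. At a jump both functions jump, and the integral diverges.

*Theorem 5.* Suppose that assumption 3 holds.

(a) Let $f(\omega)=f_0(\omega)\prod_j|e^{i\omega}-e^{i\omega_j}|^{-2d_j}$, with finitely many real $d_j$ and with $f_0$ positive and continuously differentiable on the circle. Then $\lambda<\infty$.

(b) Let $f$ be bounded and bounded away from 0, with Fourier coefficients $r_k$. Then $\lambda<\infty$ if and only if $\sum_{k\geqslant1}kr_k^2<\infty$.

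(c) Let $f$ be a positive, non-constant step function, with jumps at the points $\omega_j\in(-\pi,\pi]$. Put

$$\beta=\frac1{4\pi^2}\sum_j\log\frac{1+f(\omega_j+)}{1+f(\omega_j-)}\,\log\frac{S(\omega_j+)}{S(\omega_j-)}>0 .$$

As $T\to\infty$, the variance $\mathbb V(\bar Z)$ is bounded if and only if $T^{1+\beta}/N$ is bounded, and in that case $\mathbb E\{\mathrm{acc}(Y)\}$ is bounded away from 0. If $N\leqslant T^{c}$ for some $c<1+\beta/2$, then $\mathrm{acc}(Y)$ and $\mathrm{ref}(Y)$ tend to 0 in probability.

## 5. Discussion and extensions

### 5.1. Discussion and connections to previous work

Linear variance bounds were proved under mixing conditions by Cérou *et al.* (2011), and under drift conditions by Whiteley (2013). Corresponding results for the particle Gibbs sampler are due to Andrieu *et al.* (2018) and Lindsten *et al.* (2015). The latter also treated random data on non-compact spaces, with $N$ growing faster than $T$. These are sufficient conditions, designed for Markov latent processes.

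The closest result to theorem 3(a) is the log-normal limit theorem of Bérard *et al.* (2014). We share their use of a martingale central limit theorem. Their boundedness and uniform stability conditions fail even for the models of Section 3.1. Theorem 3 replaces them, within our class, by a necessary and sufficient condition, and theorem 4 evaluates the constant.

PMCMC methods have been applied to non-Markovian models by Lindsten *et al.* (2012), who used the decaying influence of the past to truncate ancestor weights, and to fractional order systems by Jacob *et al.* (2016). We know of no earlier proof that linear scaling survives long memory, nor of an earlier version of equation (2).

The proof of theorem 2 uses Hellinger processes in the manner of Jacod and Shiryaev (2003), applied to the extended target of Andrieu *et al.* (2010). It is classical that the information between the past and the future of a stationary Gaussian sequence is governed by $\langle\log f,\log f\rangle$ (Ibragimov and Rozanov, 1978). That quantity is infinite under fractional memory. The particle filter depends instead on the information about the latent past that is *not already contained in past observations*, which leads to the mixed form in equation (4).

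### 5.2. Extensions

Theorem 5(c) determines the exponent for the averaged variance. For the acceptance rate it only places the critical exponent between $1+\beta/2$ and $1+\beta$, and we have not closed this gap.

Theorem 1 allows any Gaussian initial condition, but theorems 3–5 concern signals started at rest. All the results assume that the data come from the model. For the particle marginal Metropolis–Hastings sampler they therefore describe the noise at the data-generating parameter. Sufficiency for non-Gaussian observations, as in long memory stochastic volatility models, remains open.

## Appendix A: Classical results

Write $\hat u_k$ for the Fourier coefficients of $u$, and $\mathsf T_m(u)=(\hat u_{i-j})_{i,j=1}^m$. For real even functions, $\langle u,u\rangle=\sum_{k\geqslant1}k\hat u_k^2$. When $\langle u,u\rangle$ and $\langle w,w\rangle$ are finite, $\langle u,w\rangle=\sum_{k\geqslant1}k\hat u_k\hat w_k$.

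(A1) *Szegő's limit theorem.* If $u$ is positive, bounded and bounded away from 0, then $m^{-1}\log\det\mathsf T_m(u)\to(2\pi)^{-1}\int\log u$.

(A2) *The strong Szegő theorem* (Johansson, 1988). If $V$ is complex valued and $\sum_k|k||\hat V_k|^2<\infty$, then $e^{-m\hat V_0}\det\mathsf T_m(e^V)\to\exp(\sum_{k\geqslant1}k\hat V_k\hat V_{-k})$.

(A3) *Fisher–Hartwig asymptotics* (a special case of Deift *et al.* (2011), theorem 1.1). Let $u(z)=\prod_j(1-z/z_j)^{\eta_j}(1-z_j/z)^{\zeta_j}$, with finitely many distinct $z_j$ on the unit circle and purely imaginary $\eta_j$ and $\zeta_j$. Then $\det\mathsf T_m(u)\sim Cm^{\sum_j\eta_j\zeta_j}$ for some $C\ne0$.

(A4) *Carleson's formula* (Carleson, 1960). If $a(z)=\sum_ka_kz^k$ is a bounded outer function, then $\sum_kk|a_k|^2=\langle|a|^2,\log|a|^2\rangle$, with infinite values allowed.

(A5) *The martingale central limit theorem* (Hall and Heyde, 1980). Consider an array of martingale differences $\Delta_n$. Suppose that, in probability, $\sum_n\mathbb E(\Delta_n^2|\mathcal F_{n-1})$ tends to a constant $\sigma^2$ and $\sum_n\mathbb E(|\Delta_n|^{1+\gamma}|\mathcal F_{n-1})\to0$ for some $\gamma>1$. Then $\sum_n\Delta_n$ converges in law to $\mathcal N(0,\sigma^2)$, while $\sum_n\Delta_n^2\to\sigma^2$ and $\max_n|\Delta_n|\to0$ in probability.

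## Appendix B: Proofs

### B.1. Two martingales and the extended target

This section applies to all the models of Section 2.1. Let $\mathcal F_n$ be generated by all of $Y$ and by the particles up to time $n$. Let $X^*$ be a path drawn from the final weights. Put

$$\bar Z_n=\mathbb E(\bar Z|\mathcal F_n),\qquad R_n=\frac{\hat p(Y_{1:n})}{p(Y_{1:n})},\qquad Q_n=\frac{R_{n-1}}{\bar Z_{n-1}},$$

so that $\bar Z_0=R_0=1$ and $\bar Z_T=R_T=\bar Z$. For $\varphi\geqslant0$, the usual unbiasedness identity is

$$\mathbb E\{\bar Z\varphi(X^*_{1:n})|\mathcal F_n\}=R_{n-1}\frac1N\sum_k(h_n\varphi)(\xi_n^k).$$

It follows by downward induction on $n$. Given $\mathcal F_{n-1}$, the right-hand side has mean $R_{n-1}\mu_n(h_n\varphi)$, and this equals the right-hand side at time $n-1$ when $\varphi$ does not involve $x_n$. In particular $Q_n=1/\mu_n(h_n)$, and

$$\frac{\bar Z_n}{\bar Z_{n-1}}=1+\Delta_n,\qquad\Delta_n=\frac1N\sum_k\{Q_nh_n(\xi_n^k)-1\}. \tag{5}$$

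Define $\tilde{\mathbb P}$ by $\mathrm d\tilde{\mathbb P}=\bar Z\,\mathrm d\mathbb P$. Given $Y$, this is the extended target of Andrieu *et al.* (2010). Under $\tilde{\mathbb P}$ the pair $(X^*,Y)$ follows the model, so we identify $L_n$ with $h_n(X^*_{1:n})$. The identity above gives

$$\tilde{\mathbb E}\{\varphi(L_n)|\mathcal F_{n-1}\}=\mu_n\{Q_nh_n\,\varphi(h_n)\}. \tag{6}$$

Under $\mathbb P$, the particles up to time $n$ are independent of $Y_{n:T}$ given $Y_{1:n-1}$. Both $N^{-1}\sum_kg_n(\cdot|\xi_n^k)$ and $\int p(y_{n:T}|x_{1:n})\,\mu_n(\mathrm dx_{1:n})$ are probability densities in the observations concerned. Hence $R_n$ is a martingale for the filtration $\mathcal G_n$ generated by $Y_{1:n}$ and the particles up to time $n$, and

$$R_n=\mathbb E(\bar Z_n|\mathcal G_n). \tag{7}$$

Stopping either martingale when it first falls to $\epsilon$ or below gives

$$\tilde{\mathbb P}(\min_n\bar Z_n\leqslant\epsilon)\leqslant\epsilon,\qquad\tilde{\mathbb P}(\min_nR_n\leqslant\epsilon)\leqslant\epsilon. \tag{8}$$

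We next recall the expansion of Cérou *et al.* (2011). Let $\hat\gamma_n=\hat p(Y_{1:n-1})N^{-1}\sum_k\delta_{\xi_n^k}$. For $F\geqslant0$,

$$\mathbb E\{\hat\gamma_n^{\otimes2}(F)|\mathcal F_{n-1}\}=\hat p(Y_{1:n-1})^2\iint\Big\{\Big(1-\frac1N\Big)F(x,x')+\frac1NF(x,x)\Big\}\mu_n(\mathrm dx)\,\mu_n(\mathrm dx').$$

The measure $\hat p(Y_{1:n-1})\mu_n$ is obtained from $\hat\gamma_{n-1}$ by weighting with $g_{n-1}$ and extending with the prior. Iteration thus yields two weighted prior paths. They evolve independently, except that the second is overwritten by the first at each marked time.

Fix $m\leqslant T$ and mark only times in $\{1,\dots,m\}$, writing $\mathbf E_m$ for the corresponding expectation. Put $t_0=0$, $t_{k+1}=T+1$, $B_0=[1,t_1)$ and $B_j=[t_j,t_{j+1})$ for $j\geqslant1$. Take $F(x,x')=p(Y_{m:T}|x)\,p(Y_{m:T}|x')$ and integrate out the second path. This gives

$$\mathbb E(\bar Z_m^2|Y=y)=\mathbf E_m\int\frac{p(\mathrm dx|y)\,q(y|x)}{p(y)},\qquad q(y|x)=\prod_{j=0}^kp(y_{B_j}|x_{1:t_j}). \tag{9}$$

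Finally, let $\Omega$ be the sum of $W_T^kW_T^l$ over the pairs of particles with no common ancestor. Under the extended target the old and new indices are conditionally independent draws from the final weights. When the expansion is restricted to such pairs, only the term without marks remains (Lee and Whiteley, 2018). Therefore

$$\mathbb E\{\mathrm{ref}(Y)\}=\mathbb E(\bar Z\Omega),\qquad\mathbb E(\bar Z^2\Omega)=(1-1/N)^T. \tag{10}$$

### B.2. Proof of theorem 1

Averaging equation (9) over $y$ cancels the factor $p(y)$. For each set of marks we must therefore compute

$$G=\iint p(x|y)\,q(y|x)\,\mathrm dx\,\mathrm dy .$$

Let $\Psi$ be the block lower triangular matrix of the $\Psi_{nk}$. Put $\Sigma=I+\Psi\Psi^{\mathrm T}$ and $J=\Psi^{\mathrm T}\Sigma^{-1}$. Let $\Psi^\circ$ retain the entries $\Psi_{nl}$ for which $t_j<l\leqslant n<t_{j+1}$ for some $j$, and vanish elsewhere. There are fixed centred Gaussian densities $\varphi_1$ and $\varphi_2$ such that

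$$p(x|y)=\varphi_1(x-Jy),\qquad q(y|x)=\varphi_2\{y-(\Psi-\Psi^\circ)x\}.$$

The linear map from $(x,y)$ to these two arguments has determinant

$$\det\{I-(\Psi-\Psi^\circ)J\}=\det(I+\Psi^\circ\Psi^{\mathrm T})/\det\Sigma .$$

For $n\in B_j$, the $(n,n')$ entry of $\Psi^\circ\Psi^{\mathrm T}$ is $\sum_{t_j<l\leqslant n\wedge n'}\Psi_{nl}\Psi_{n'l}^{\mathrm T}$. It vanishes when $n'$ lies in an earlier block. Thus $I+\Psi^\circ\Psi^{\mathrm T}$ is block triangular, and its $j$th diagonal block is $\operatorname{cov}(Y_{B_j}|X_{1:t_j})$. The determinant is positive, and a change of variables gives

$$G=\frac{\det\Sigma}{\prod_{j=0}^k\det\operatorname{cov}(Y_{B_j}|X_{1:t_j})}=\prod_{j=1}^kK(t_j,t_{j+1}-1).$$

In the last step we factorized $\det\Sigma$ by conditioning each block on the earlier ones. Hence

$$\mathbb E(\bar Z_m^2)=\mathbf E_m\Big\{\prod_{j=1}^kK(t_j,t_{j+1}-1)\Big\}, \tag{11}$$

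and the case $m=T$ is equation (2).

Suppose that a new mark $t$ splits $B_j$ into $B'$ and $B''$. Further conditioning reduces a covariance, so

$$\det\operatorname{cov}(Y_{B_j}|X_{1:t_j})\geqslant\det\operatorname{cov}(Y_{B'}|X_{1:t_j})\,\det\operatorname{cov}(Y_{B''}|X_{1:t}).$$

Thus $G$ increases with the set of marks, which proves monotonicity in $N$.

The bound $K(s,t)\leqslant K(s,T)$ gives $\mathbb E(\bar Z^2)\leqslant\prod_n[1+\{K(n,T)-1\}/N]\leqslant e^{\Lambda_T/N}$. As $G\geqslant1$, the configurations with one mark give $\mathbb V(\bar Z)\geqslant N^{-1}(1-1/N)^{T-1}\Lambda_T$. This is at least $\Lambda_T/(eN)$ when $N\geqslant T$, and monotonicity covers $N<T$. Lastly, Jensen's inequality under the probability $\bar Z\bar Z'\,\mathrm d\mathbb P$ gives

$$\mathbb E(\bar Z\wedge\bar Z')\geqslant\mathbb E\Big(\frac{\bar Z\bar Z'}{\bar Z+\bar Z'}\Big)\geqslant\frac1{2\,\mathbb E(\bar Z^2)} .$$

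### B.3. Proof of theorem 2

Put $H_n=1-\mathbb E\{(1+\Delta_n)^{1/2}|\mathcal F_{n-1}\}$. The process $\bar Z_n^{1/2}/\prod_{l\leqslant n}(1-H_l)$ is a martingale, so $\mathbb E\{\bar Z^{1/2}\exp(\sum_nH_n)\}\leqslant1$. Consequently

$$\tilde{\mathbb P}\Big(\bar Z\leqslant A,\ \sum_nH_n\geqslant t\Big)\leqslant A^{1/2}e^{-t}. \tag{12}$$

We bound $H_n$ from below, working conditionally on $\mathcal F_{n-1}$. Let $\pi_0=\mu_n(h_n\geqslant k_T)$ and $\pi_1=\tilde{\mathbb P}(L_n\geqslant k_T|\mathcal F_{n-1})$. Equation (6) shows that $\pi_0\leqslant1/(Q_nk_T)$. Suppose that $\pi_1\geqslant1/2$ and $Q_nk_T\geqslant4$. Then $\pi_0>0$ and $\theta=\pi_1-\pi_0\geqslant1/4$.

The number $C$ of particles with $h_n\geqslant k_T$ is binomial, with variance $u=N\pi_0(1-\pi_0)$. By equations (5) and (6), the mean of $\Delta_n$ given $C$ is $\delta=\theta(C-N\pi_0)/u$. It satisfies $\mathbb E(\delta^2)=\theta^2/u$ and $\mathbb E(\delta^3)\leqslant\theta^2/u^2$. The Jensen and Cauchy–Schwarz inequalities give

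$$H_n\geqslant\tfrac12\mathbb E\{(\sqrt{1+\delta}-1)^2\}\geqslant\tfrac14\mathbb E\Big(\frac{\delta^2}{2+\delta}\Big)\geqslant\frac{\{\mathbb E(\delta^2)\}^2}{4\,\mathbb E\{\delta^2(2+\delta)\}}\geqslant\frac{\theta^2}{4(1+2u)} .$$

Therefore

$$H_n\geqslant\frac1{64\{1+2N/(Q_nk_T)\}}. \tag{13}$$

By the hypothesis and Markov's inequality, $\pi_1\geqslant1/2$ for at least $T/4$ values of $n$, with $\tilde{\mathbb P}$-probability tending to 1. Fix $A$ and $\epsilon$. On the event $\{\max_n\bar Z_n\leqslant A,\ \min_nR_n>\epsilon\}$ we have $Q_n\geqslant\epsilon/A$ for all $n$. When both events occur, inequality (13) bounds $\sum_nH_n$ below by a deterministic sequence tending to infinity. Inequalities (8) and (12) then give $\limsup\tilde{\mathbb P}(\max_n\bar Z_n\leqslant A)\leqslant\epsilon$. As $\epsilon$ is arbitrary, this probability tends to 0.

For any $c>0$,

$$\tilde{\mathbb P}(\bar Z\leqslant c,\ \max_n\bar Z_n>A)\leqslant c\,\mathbb P(\max_n\bar Z_n>A)\leqslant c/A .$$

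Hence $\tilde{\mathbb P}(\bar Z\leqslant c)\to0$. Now $\mathbb P(\bar Z>\epsilon)\leqslant\tilde{\mathbb P}(\bar Z\leqslant c)/\epsilon+1/c$. Both $\mathbb E\{\mathrm{acc}(Y)\}$ and $\mathbb E\{\mathrm{ref}(Y)\}$ are at most $\tilde{\mathbb P}(\bar Z\leqslant c)+1/c$. For the first, use $\bar Z\wedge\bar Z'\leqslant\bar Z\,\mathbb I(\bar Z\leqslant c)+\bar Z'\,\mathbb I(\bar Z>c)$, and for the second use equation (10). Letting $c\to\infty$ completes the proof.

### B.4. Proof of theorem 3

Put $D_m=v_1\cdots v_m$ and $D_0=1$. Conditioning on $X_{1:s}$ restarts the model, so

$$K(s,t)=\frac{D_t}{D_{s-1}D_{t-s}}. \tag{14}$$

Because $v_m$ is non-decreasing, $D_{r+r'+1}/(D_rD_{r'})$ is non-decreasing in both $r$ and $r'$. Its limit as $r'\to\infty$ is $v^{r+1}/D_r$, which increases to $\lambda$. Writing $\lambda_r=D_{2r+1}/D_r^2$, we conclude that $\lambda_r\uparrow\lambda$, that $K(s,t)\leqslant\lambda$ always, and that

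$$K(s,t)\geqslant\lambda_r\qquad\text{for }r<s\leqslant t-r. \tag{15}$$

Let $\rho_i$ be the canonical correlations of $X_{1:n}$ and $Y_{n:T}$ given $Y_{1:n-1}$. Then $K(n,T)=\prod_i(1-\rho_i^2)^{-1}$. Passing to the sums and differences of the canonical variables gives

$$\log L_n=\tfrac12\log K(n,T)+\tfrac12\sum_i\rho_i(\chi_i-\chi_i'), \tag{16}$$

where the $\chi_i$ and $\chi_i'$ are independent $\chi^2_1$ variables. In particular $\mathbb V(\log L_n)=\sum_i\rho_i^2\leqslant\log K(n,T)$.

If $\lambda=\infty$, the minimum of $K(n,T)$ over $T/3\leqslant n\leqslant2T/3$ tends to infinity by inequality (15). Let $k_T$ be its fourth root. Chebyshev's inequality verifies the hypothesis of theorem 2, which proves part (b).

Suppose now that $\lambda<\infty$. Then $\rho_i^2\leqslant1-1/\lambda$ and $\sum_i\rho_i^2\leqslant\log\lambda$. Choose $\gamma\in(1,2]$ such that $\gamma^2(1-1/\lambda)<1$. Equation (16) gives

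$$\sup_{n,T}\tilde{\mathbb E}(L_n^\gamma)=\sup_{n,T}K(n,T)^{\gamma/2}\prod_i(1-\gamma^2\rho_i^2)^{-1/2}<\infty. \tag{17}$$

The same computation with exponent 1 gives $\tilde{\mathbb E}(L_n)=K(n,T)$. Also $\limsup\mathbb E(\bar Z^2)\leqslant e^{\sigma^2}$ by expression (3).

*Step 1: $Q_n$ is close to 1.* By equation (7), $\mathbb E\{(\bar Z_m-R_m)^2\}=\mathbb E(\bar Z_m^2)-\mathbb E(R_m^2)$. Apply equation (11) to the first term, and equation (2) with horizon $m$ to the second. The two expansions differ only in the factor attached to the last mark. Therefore

$$\mathbb E\{(\bar Z_m-R_m)^2\}\leqslant\frac{e^{\lambda T/N}}N\sum_{s\leqslant m}\{K(s,T)-K(s,m)\}\leqslant\frac{e^{\lambda T/N}}N\{T(\lambda-\lambda_r)+2r\lambda\}.$$

Let $T\to\infty$ and then $r\to\infty$. We obtain

$$\max_n\tilde{\mathbb E}|Q_n-1|=\max_n\mathbb E|R_{n-1}-\bar Z_{n-1}|\to0 .$$

Moreover $\tilde{\mathbb P}(\max_nR_n>A)\leqslant\{\mathbb E(\bar Z^2)/A\}^{1/2}$. Together with inequality (8), this shows that $\max_nQ_n$ is tight under $\tilde{\mathbb P}$.

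*Step 2: $L_n$ is almost local.* For $r<n\leqslant T-r$, let

$$L_n^{(r)}=\frac{p(Y_{n:n+r}|X_{1:n})}{p(Y_{n:n+r}|X_{1:n-r-1},Y_{1:n-1})}.$$

Subtract the contribution of $X_{1:n-r-1}$ from the observations. Then $L_n^{(r)}$ becomes the variable $L_{r+1}$ of a model of length $2r+1$ that is built from $(X_l,U_l)$, $|l-n|\leqslant r$. The sequence $L_n^{(r)}$ is therefore stationary and $2r$-dependent, has mean $\lambda_r$, and obeys the bound (17). Furthermore

$$\frac{L_n}{L_n^{(r)}}=\frac{p(Y_{n+r+1:T}|X_{1:n},Y_{1:n+r})}{p(Y_{n+r+1:T}|Y_{1:n+r})}\;\frac{p(Y_{n:n+r}|X_{1:n-r-1},Y_{1:n-1})}{p(Y_{n:n+r}|Y_{1:n-1})}.$$

Each factor $F$ on the right satisfies $\tilde{\mathbb E}(1/F)=1$, so $\tilde{\mathbb E}(1/F-1+\log F)=\tilde{\mathbb E}(\log F)$. The function $1/F-1+\log F$ is non-negative and is bounded away from 0 outside any neighbourhood of 1. The two mean logarithms sum to at most $\frac12\log(\lambda/\lambda_r)$. Both factors thus tend to 1 in probability as $r\to\infty$, uniformly in $n$ and $T$. By uniform integrability, $\sup_{n,T}\tilde{\mathbb E}|L_n-L_n^{(r)}|\to0$.

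*Step 3: the conditional moments converge under $\tilde{\mathbb P}$.* Put $c_n=\tilde{\mathbb E}(L_n|\mathcal F_{n-1})$ and fix $\epsilon>0$. By step 2 and the law of large numbers, we can choose $r$ and then $b$ so that

$$\tilde{\mathbb E}\Big|\sum_{n=m+1}^{m+b}(L_n-\lambda)\Big|\leqslant\epsilon b\qquad\text{whenever }r\leqslant m\leqslant T-r-b .$$

For multiples $m$ of $b$ in this range, put $\Theta_m=\sum_{n=m+1}^{m+b}(c_n-\lambda)$. By the tower property, $\tilde{\mathbb E}(\Theta_m|\mathcal F_m)$ has $L^1$-norm at most $\epsilon b$. The variables $\Theta_m-\tilde{\mathbb E}(\Theta_m|\mathcal F_m)$ are martingale differences that are bounded in $L^\gamma$, so their sum is $o(T)$ in $L^1$. Only boundedly many times lie outside these blocks. It follows that $T^{-1}\sum_nc_n\to\lambda$ in $L^1(\tilde{\mathbb P})$.

Define the predictable processes

$$\mathcal V_m=\sum_{n\leqslant m}\mathbb E(\Delta_n^2|\mathcal F_{n-1}),\qquad\mathcal J_m=\sum_{n\leqslant m}\mathbb E(|\Delta_n|^{1+\gamma}|\mathcal F_{n-1}).$$

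Equations (5) and (6) and the Marcinkiewicz–Zygmund inequality give

$$\mathcal V_T=\frac1N\sum_n(Q_nc_n-1),\qquad\mathcal J_T\leqslant\frac{C}{N^{(1+\gamma)/2}}\sum_nQ_n^\gamma\,\tilde{\mathbb E}(L_n^\gamma|\mathcal F_{n-1}).$$

For each $A$, step 1 and the bound (17) give $\max_n\tilde{\mathbb E}\{|Q_n-1|\,c_n\,\mathbb I(Q_n\leqslant A)\}\to0$. Since $\max_nQ_n$ is tight, $\mathcal V_T\to\sigma^2$ and $\mathcal J_T\to0$ in $\tilde{\mathbb P}$-probability.

*Step 4: transfer to $\mathbb P$.* Choose $\epsilon_T\to0$ such that $\tilde{\mathbb P}(\mathcal J_T>\epsilon_T)\to0$. Let $\tau$ be the largest $m\leqslant T$ with $\mathcal V_m\leqslant\sigma^2+1$ and $\mathcal J_m\leqslant\epsilon_T$. By predictability, $\tau$ is a stopping time.

Outside an event of $\mathbb P$-probability at most $8\epsilon_T$, we have $|\Delta_n|\leqslant1/2$ for all $n\leqslant\tau$. Then $\log\bar Z_\tau\geqslant\sum_{n\leqslant\tau}(\Delta_n-\Delta_n^2)$, and this sum is bounded in $L^1(\mathbb P)$. Hence $1/\bar Z_\tau$ is tight under $\mathbb P$.

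Every $E\in\mathcal F_\tau$ satisfies $\mathbb P(E)\leqslant\mathbb P(\bar Z_\tau<\epsilon)+\tilde{\mathbb P}(E)/\epsilon$. Apply this to $E=\{\tau<T\}\cup\{|\mathcal V_\tau-\sigma^2|>\eta\}$, for any $\eta>0$. It shows that $\mathbb P(\tau=T)\to1$, and that the array stopped at $\tau$ satisfies the conditions of result (A5) under $\mathbb P$.

*Step 5: conclusion.* Result (A5) and a Taylor expansion show that $\log\bar Z=\sum_n\log(1+\Delta_n)$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. Since $Y$ is $\mathcal F_0$-measurable, the same holds conditionally on any sequence of events in $\sigma(Y)$ whose probabilities are bounded away from 0. This proves that the conditional law converges in probability.

We have $\mathrm{acc}(Y)=\int_0^\infty\mathbb P(\bar Z>t|Y)^2\,\mathrm dt$, and the integrand is at most $1\wedge t^{-2}$. So $\mathrm{acc}(Y)$ converges to the value for two independent log-normal variables, which is $2\Phi(-\sigma/\sqrt2)$.

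The limiting law of $\bar Z$ has second moment $e^{\sigma^2}$. Fatou's lemma and expression (3) give $\mathbb E(\bar Z^2)\to e^{\sigma^2}$, so $\bar Z^2$ is uniformly integrable. By equation (10), for large fixed $A$,

$$\liminf\mathbb E\{\mathrm{ref}(Y)\}\geqslant A^{-1}\liminf\mathbb E\{\bar Z^2\Omega\,\mathbb I(\bar Z\leqslant A)\}\geqslant\frac{e^{-\alpha}}{2A}.$$

### B.5. Proof of theorem 4

Let $a$ and $b$ be the outer functions, positive at 0, with $|a|^2=S$ and $|b|^2=1-S$ on the circle. They have real coefficients $a_k$ and $b_k$. Also $\psi=a/b$, and $-\log b_0^2=(2\pi)^{-1}\int\log(1+f)$.

Let $\Psi_m$, $A_m$ and $B_m$ be the lower triangular Toeplitz matrices of order $m$ that correspond to $\psi$, $a$ and $b$. Then $\Psi_m=B_m^{-1}A_m$. Introduce the Hankel matrix $\mathsf H_a=(a_{i+l})_{i\geqslant1,\,l\geqslant0}$, and similarly $\mathsf H_b$. Put $\Gamma=\mathsf H_a\mathsf H_a^{\mathrm T}+\mathsf H_b\mathsf H_b^{\mathrm T}$, and let $\Gamma_m$ be its leading block of order $m$.

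The leading block of $\mathsf H_a\mathsf H_a^{\mathrm T}$ is $\mathsf T_m(|a|^2)-A_mA_m^{\mathrm T}$, and likewise for $b$. Since $|a|^2+|b|^2=1$, we have $A_mA_m^{\mathrm T}+B_mB_m^{\mathrm T}=I-\Gamma_m$. Therefore

$$D_m=\det(I+\Psi_m\Psi_m^{\mathrm T})=\frac{\det(I-\Gamma_m)}{\det(B_mB_m^{\mathrm T})}=b_0^{-2m}\det(I-\Gamma_m). \tag{18}$$

*The value of $v$.* Equation (18) gives $v\leqslant b_0^{-2}$. For the converse, note that $\operatorname{tr}\Gamma_m=\sum_k(k\wedge m)(a_k^2+b_k^2)=o(m)$. For positive semidefinite $M$, the ratio $\det(C+M)/\det C$ is non-increasing in the positive definite matrix $C$. Hence, for $0<\epsilon<1$,

$$D_m\geqslant\frac{\det\{(1+\epsilon)I-\Gamma_m\}}{\det(\epsilon I+B_mB_m^{\mathrm T})}\geqslant\frac{\epsilon^{\operatorname{tr}\Gamma_m}}{\det\mathsf T_m(\epsilon+|b|^2)} .$$

Here we used $1+\epsilon-t\geqslant\epsilon^t$ for $t\in[0,1]$. Apply result (A1) and let $\epsilon\to0$. This gives $v=b_0^{-2}$, and so $e^{-\kappa}=\lim_m\det(I-\Gamma_m)$.

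*The value of $\kappa$ when the trace is infinite.* Write $\kappa^*=\langle\log(1+f),\log S\rangle$. By result (A4),

$$\operatorname{tr}\Gamma=\sum_kk(a_k^2+b_k^2)=\langle S,\log f\rangle. \tag{19}$$

Regarded as functions of $\log f$, the quantities $\log(1+f)$, $\log S$ and $S$ have derivatives $S$, $1-S$ and $S(1-S)$. On any interval, Chebyshev's integral inequality gives $\int S\int(1-S)\geqslant\int1\int S(1-S)$. Hence $\kappa^*\geqslant\operatorname{tr}\Gamma$. Also $\kappa\geqslant\operatorname{tr}\Gamma$, because $\det(I-\Gamma_m)\leqslant\exp(-\operatorname{tr}\Gamma_m)$. If the trace is infinite, then $\kappa=\kappa^*=\infty$.

*Finite trace and bounded $\log f$.* By equation (19), $\langle\log f,\log f\rangle$ is finite in this case. We have $I+\Psi_m\Psi_m^{\mathrm T}=\Psi_m(\Psi_m^{-1}+\Psi_m^{\mathrm T})$. The second factor is a Toeplitz matrix with symbol $1/\psi+\bar\psi=(1+f)/\psi$. Thus, with $V=\log(1+f)-\log\psi$,

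$$D_m=\psi_0^m\det\mathsf T_m(e^V),\qquad\psi_0e^{\hat V_0}=v, \tag{20}$$

and, for $k\geqslant1$,

$$\hat V_k=-\widehat{(\log S)}_k,\qquad\hat V_{-k}=\widehat{\{\log(1+f)\}}_{-k}. \tag{21}$$

Result (A2) now gives $D_m/v^m\to e^{-\kappa^*}$, so $\kappa=\kappa^*$.

*Finite trace in general.* Here $e^{-\kappa}$ is the Fredholm determinant $\det(I-\Gamma)$. Let $f^{(j)}$ be $f$ clipped to $[1/j,j]$, and use the same superscript for the associated objects. Clipping reduces increments, so $\operatorname{tr}\Gamma^{(j)}\leqslant\operatorname{tr}\Gamma$ by equation (19). Monotone convergence gives $\kappa^{*(j)}\uparrow\kappa^*$.

The functions $\log|a^{(j)}|$ and $\log|b^{(j)}|$ converge in $L^1$ to $\log|a|$ and $\log|b|$, so the Taylor coefficients converge one by one. Together with the bound on the traces, this implies that both Hankel matrices converge in Hilbert–Schmidt norm. Hence $\Gamma^{(j)}\to\Gamma$ in trace norm, and the determinants converge. The previous case gives $\det(I-\Gamma^{(j)})=\exp(-\kappa^{*(j)})$, and letting $j\to\infty$ gives $\kappa=\kappa^*$.

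### B.6. Proof of theorem 5

Both $\log(1+f)$ and $\log S$ are increasing 1-Lipschitz functions of $\log f$.

(a) The function $\log f$ is square integrable, and it is locally Lipschitz away from the $\omega_j$. We therefore need only consider pairs of frequencies near a single $\omega_j$ with $d_j\ne0$. Translate this point to 0 and put $c=2|d_j|$.

One of the two functions, namely $\log S$ at a pole and $\log(1+f)$ at a zero, is $O(|\omega|^c)$ and has derivative $O(|\omega|^{c-1})$. The derivative of $\log f$ is $O(1/|\omega|)$. By symmetry we may take $|\omega'|\leqslant|\omega|$. If $|\omega-\omega'|\leqslant|\omega|/2$, the derivative bounds show that the integrand of $\kappa$ is $O(|\omega|^{c-2})$. Otherwise it is $O\{|\omega|^{c-2}(1+\log|\omega/\omega'|)\}$. Integration over $\omega'$ leaves $O(|\omega|^{c-1})$, which is integrable.

(b) On the range of $f$, both functions are bi-Lipschitz in $f$. So $\kappa$ lies between two positive multiples of $\langle f,f\rangle=\sum_{k\geqslant1}kr_k^2$.

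(c) Equations (20) and (21) require only that $\log f$ be bounded. A step function with jumps $u_j$ at $z_j=e^{i\omega_j}$ has Fourier coefficients $\sum_ju_jz_j^{-k}/(2\pi ik)$ for $k\ne0$. Summing the series for $V$ gives

$$e^{V(z)}=e^{\hat V_0}\prod_j(1-z/z_j)^{\eta_j}(1-z_j/z)^{\zeta_j},$$

where $2\pi i\eta_j$ and $2\pi i\zeta_j$ are the jumps of $\log S$ and $\log(1+f)$ respectively. Thus $\sum_j\eta_j\zeta_j=-\beta$, and result (A3) gives $D_m\sim Cv^mm^{-\beta}$.

By equation (14), $K(n,T)$ lies between two positive multiples of $\{n(T-n+1)/T\}^\beta$. Hence $\Lambda_T$ is of exact order $T^{1+\beta}$, and expression (3) proves the first two assertions.

For $T/3\leqslant n\leqslant2T/3$, equation (16) shows that $\log L_n$ has mean $(\beta/2)\log T+O(1)$ and variance $O(\log T)$. Theorem 2 therefore applies with $k_T=T^{c'}$ for any $c'$ such that $\max(0,c-1)<c'<\beta/2$. This proves the last assertion.
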